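\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\pr}{\textnormal{pr}}
\newcommand{\Ob}{\mathcal{O}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\title{\bf Identifying Interactive Causes of an Occurred Outcome by a Difference of Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attributing a binary outcome to one of two binary exposures, or to their interaction, requires the joint distribution of four potential outcomes. Luo, Li, Wang, Wei and Geng (2026) identify this distribution from a secondary outcome by matching the components of several normal mixtures. We give a short, self-contained proof in which, under monotonicity, no components are matched. The usual interaction contrast is the difference between two class proportions. The same contrast, applied to squared mixture weights, is the difference between their squares, and one division gives both proportions. The argument also corrects the theorem. Identification fails exactly when the synergistic and parallel classes share one proportion and the two single-exposure classes share another. The identification theorem without monotonicity holds as intended, and we prove its three cases in one paragraph. In the smoking and asbestos example, our formula reproduces the reported probability of synergism.
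\end{abstract}

\section{Introduction}
\label{sec:intro}

Causal attribution starts from an outcome that has occurred and asks what produced it \citep{pearl,dawid}. With two binary exposures, the answer depends on a latent class that records how an individual would respond to each of the four exposure combinations. A lung cancer patient exposed to both tobacco and asbestos, for instance, is in the synergistic class if removing either exposure, or both, would have prevented the disease.

Even if neither exposure is ever protective, the four observed risks leave one degree of freedom in the class proportions \citep{miettinen,darroch}. Certain averages over the classes are nevertheless determined by the risks \citep{luob}. To recover the proportions themselves, \citet{luoa} introduce a secondary outcome that is normal within each class and exposure group. Their proofs first quote the identifiability of finite normal mixtures \citep{teicher,titterington}, which gives unlabelled components. They then restore the labels by taking differences, unions and intersections of sets of parameters. Related methods appear in principal stratification: \citet{griffin} match mixing proportions across treatment groups, and \citet{mercatanti} obtains identification from linear independence of the component distributions.

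In this paper we reprove the identification results of \citet{luoa} without appeal to any outside theorem. There are two contributions. First, we remove the labelling step from the proof of their main result, Theorem 1. A sum of squared weights does not depend on labels, and four such sums give the class proportions in closed form. Second, we show that their Theorem 1 is false as stated, although only for one pattern of tied proportions. We prove its conclusion at every other distribution, including those with other ties or empty classes. For completeness we also prove their Corollary 1 and Theorem 2. There the idea is theirs, and we only shorten the argument.

Section \ref{sec:not} fixes the notation, and Section \ref{sec:id} states the results with and without monotonicity. Section \ref{sec:app} checks the formula on the lung cancer example, and Section \ref{sec:disc} comments on its scope. All proofs are in the Supplementary Material that follows the references.

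\section{Notation and Definitions}
\label{sec:not}

Let $Z$ and $M$ be binary exposures, $Y$ a binary outcome and $W$ a real-valued secondary outcome. Everything is conditional on baseline covariates, which we suppress. We write $e=(z,m)$ for an exposure group, and take all four groups to have positive probability. The potential outcome under $e$ is $Y_e$, and $Y=Y_{Z,M}$. The latent class is
\[
G=(Y_{0,0},Y_{0,1},Y_{1,0},Y_{1,1}).
\]
Its values are written as strings $g=rstu$, and $g_e$ is the digit of $g$ that corresponds to $e$. Put $\pi_g=\pr(G=g)$ and $\delta_{z,m}=\pr(Y=1\mid Z=z,M=m)$. Assumptions, theorems and the corollary are numbered as in \citet{luoa}.

\begin{assumption}[Monotonicity]\label{a:mono}
Both $Y_{0,1}$ and $Y_{1,0}$ are at least $Y_{0,0}$ and at most $Y_{1,1}$.
\end{assumption}

Six classes are compatible with Assumption \ref{a:mono}: immune ($0000$), synergistic ($0001$), $Z$ only ($0011$), $M$ only ($0101$), parallel ($0111$) and doomed ($1111$).

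\begin{assumption}[No confounding]\label{a:conf}
$(Z,M)\indep G$.
\end{assumption}

\citet{luoa} print this assumption for one potential outcome at a time. Their formulas and proofs, however, use $\pr(G=g\mid Z,M)=\pi_g$, which is the joint form above, and \citet{luob} state it jointly. Section \ref{s:marg} shows that the printed form cannot replace the joint form, and gives a result that holds under the printed form.

For evidence $\Ob=(Z=z,M=m,Y=y)$ of positive probability, the posterior probability of class $g$ is, by Assumption \ref{a:conf},
\begin{equation}\label{eq:post}
\pi_g(\Ob)=\pr(G=g\mid\Ob)=\frac{\mathbb{I}(g_{z,m}=y)\,\pi_g}{\pr(Y=y\mid Z=z,M=m)}.
\end{equation}

A \emph{model} is a joint distribution of $(Z,M,G,W)$. Two models are \emph{equivalent} if they give the same distribution of the observed variables $(Z,M,Y,W)$. A quantity is \emph{identifiable} if it has the same value in all models that satisfy the stated assumptions and are equivalent to the true one.

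\section{Identification of Posterior Probabilities}
\label{sec:id}

\subsection{Identification with the monotonicity assumption}

The secondary outcome enters through the following condition, in which $\phi(w;\mu,\sigma^2)$ is the $N(\mu,\sigma^2)$ density.

\begin{assumption}[Normality]\label{a:norm}
(i) In group $e$ and class $g$, the density of $W$ is $\phi(w;\mu_{e,g},\sigma^2_{e,g})$. (ii) Within a group $e$, different classes have different pairs $(\mu_{e,g},\sigma^2_{e,g})$.
\end{assumption}

Under Assumptions \ref{a:conf} and \ref{a:norm}, the observed joint density of $(Y,W)$ in group $e$ is
\begin{equation}\label{eq:mix}
f_e(y,w)=\sum_{g:\,g_e=y}\pi_g\,\phi(w;\mu_{e,g},\sigma^2_{e,g}).
\end{equation}

\begin{lemma}\label{lem}
Under Assumptions \ref{a:conf} and \ref{a:norm}, for each $e$ and $y$ the function $f_e(y,\cdot)$ determines the unlabelled set of triples $\{(\pi_g,\mu_{e,g},\sigma^2_{e,g}):g_e=y,\ \pi_g>0\}$.
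\end{lemma}

This is the classical identifiability of finite normal mixtures \citep{teicher,yakowitz}. Section \ref{s:lem} gives the standard proof by comparison of tails. For Theorem \ref{thm:mono} we need only one consequence: along with each risk $\delta_e$, the observed distribution determines the corresponding sum of squares $q_e$, where
\begin{equation}\label{eq:q}
\delta_e=\sum_g g_e\,\pi_g,\qquad q_e=\sum_g g_e\,\pi_g^2 .
\end{equation}
Write $\Delta\delta=\delta_{1,1}-\delta_{1,0}-\delta_{0,1}+\delta_{0,0}$ for the additive interaction contrast, and define $\Delta q$ in the same way.

\begin{theorem}\label{thm:mono}
Suppose Assumptions \ref{a:mono}, \ref{a:conf} and \ref{a:norm} hold. Then all the probabilities $\pi_g$ and $\pi_g(\Ob)$ are identifiable, unless
\begin{equation}\label{eq:tie}
\pi_{0001}=\pi_{0111}\ \neq\ \pi_{0011}=\pi_{0101},
\end{equation}
in which case none of these four proportions is identifiable. Moreover,
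\begin{equation}\label{eq:formula}
\pi_{0001}=\frac12\left(\Delta\delta+\frac{\Delta q}{\Delta\delta}\right),\qquad
\pi_{0011}=\frac12\left(\delta_{1,0}-\delta_{0,1}+\frac{q_{1,0}-q_{0,1}}{\delta_{1,0}-\delta_{0,1}}\right),
\end{equation}
each formula being valid whenever its denominator is nonzero.
\end{theorem}

The identity $\Delta\delta=\pi_{0001}-\pi_{0111}$ is familiar from the literature on synergism \citep{miettinen,darroch}. The proof in Section \ref{s:mono} rests on the observation that the same cancellation gives $\Delta q=\pi_{0001}^2-\pi_{0111}^2$.

Theorem 1 of \citet{luoa} asserts identifiability without the exception \eqref{eq:tie}. Their proof isolates $\pi_{0001}$ by removing the union of $\{\pi_{0101},\pi_{0111}\}$ and $\{\pi_{0011},\pi_{0111}\}$ from a list of four weights. To form this union with the right multiplicities, one must know which value belongs to the shared class $0111$. Under \eqref{eq:tie} the two pairs coincide, and either value could belong to it.

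\begin{example}
Order the classes as $0000,0001,0011,0101,0111,1111$, and consider the proportions
\[
(0.50,\,0.18,\,0.02,\,0.02,\,0.18,\,0.10)\quad\text{and}\quad(0.50,\,0.02,\,0.18,\,0.18,\,0.02,\,0.10).
\]
By the construction in Section \ref{s:mono}, every model satisfying Assumptions \ref{a:mono}--\ref{a:norm} with the first vector is equivalent to one with the second, however well separated its normal components are. For a case with both exposures, the posterior probability of synergism is $36\%$ in the first model and $4\%$ in the second.
\end{example}

The exception requires $\delta_{0,1}=\delta_{1,0}=(\delta_{0,0}+\delta_{1,1})/2$. It is therefore excluded whenever the risks show additive interaction or the two single-exposure risks differ.

Now add the secondary outcome to the evidence, and write $\tilde\Ob=(Z=z,M=m,Y=y,W=w)$. With $e=(z,m)$, Bayes' rule gives
\begin{equation}\label{eq:postw}
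\pi_g(\tilde\Ob)=\frac{\mathbb{I}(g_e=y)\,\pi_g\,\phi(w;\mu_{e,g},\sigma^2_{e,g})}{f_e(y,w)}.
\end{equation}

\begin{corollary}\label{cor}
Suppose Assumptions \ref{a:mono}, \ref{a:conf} and \ref{a:norm} hold and the six class proportions are distinct. Then every $\pi_g(\tilde\Ob)$ is identifiable, and so is the density $f(w\mid\Ob,G=g)$ whenever $\pi_g(\Ob)>0$.
\end{corollary}

\subsection{Identification without the monotonicity assumption}

When all sixteen classes are allowed, \citet{luoa} require that some parameter tell the classes apart.

\begin{assumption}[Distinguishability of latent classes]\label{a:dist}
A specified one of the following holds: (i) the $\pi_g$ are distinct; (ii) $\mu_{e,g}=\mu_g$ for all $e$, and the $\mu_g$ are distinct; (iii) $\sigma^2_{e,g}=\sigma^2_g$ for all $e$, and the $\sigma^2_g$ are distinct.
\end{assumption}

As in their proof, the analyst chooses which condition to impose. The remark ending Section \ref{s:nonmono} shows that this choice cannot be left open.

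\begin{theorem}\label{thm:nonmono}
Suppose Assumptions \ref{a:conf}, \ref{a:norm} and \ref{a:dist} hold. Then all the probabilities $\pi_g$, $\pi_g(\Ob)$ and $\pi_g(\tilde\Ob)$ are identifiable, and so is $f(w\mid\Ob,G=g)$ whenever $\pi_g(\Ob)>0$.
\end{theorem}

A component that can be recognized in all four groups is seen with four values of $Y$, and these values spell its class. This is the intersection argument of \citet{luoa}. The version in Section \ref{s:nonmono} treats the three conditions and Corollary \ref{cor} together, and allows empty classes.

\section{Analysis of Causal Attribution in Lung Cancer}
\label{sec:app}

Let $Z$ be smoking, $M$ asbestos exposure and $Y$ lung cancer. The risks used by \citet{luoa}, which come from \citet{hilt}, are
\[
(\delta_{0,0},\delta_{0,1},\delta_{1,0},\delta_{1,1})=(6/5057,\ 5/749,\ 118/12383,\ 141/3130).
\]
Thus $\Delta\delta\approx0.03003$, and \eqref{eq:tie} cannot hold at these risks. \citet{luoa} simulate body weight as a secondary outcome and list its mixture weights in their supplement. Summing the squared weights among the cases in group $e$ and multiplying by $\delta_e^2$ gives
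\[
(q_{0,0},q_{0,1},q_{1,0},q_{1,1})\approx10^{-4}\times(0.014,\ 0.177,\ 0.460,\ 10.817).
\]
Hence $\Delta q\approx10.194\times10^{-4}$, and \eqref{eq:formula} yields
\[
\pi_{0001}\approx\tfrac12(0.03003+0.03395)\approx3.20\%.
\]
For $\Ob=(Z=1,M=1,Y=1)$ we obtain $\pi_{0001}(\Ob)\approx71.0\%$, in agreement with their value. Because the secondary outcome is synthetic, this is a check of the formula and not new evidence about lung cancer.

\section{Discussion}
\label{sec:disc}

Under monotonicity, the eight numbers in \eqref{eq:q} determine the class proportions whenever the full observed distribution does. They involve the secondary outcome only among the cases, and they are unchanged when mixture components are relabelled. Normality is used only in Lemma \ref{lem}, so Theorem \ref{thm:mono} holds for any linearly independent family of component densities.

Our results concern identification only. The denominators in \eqref{eq:formula} are small near the exceptional set, and we have not studied the behaviour of estimators there.

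\newpage
\appendix
\begin{center}
\Large\bf Supplementary Material
\end{center}

Sections \ref{s:lem}--\ref{s:nonmono} prove the results of the main text. Section \ref{s:marg} concerns the wording of Assumption \ref{a:conf} and is not used in those proofs.

\section{The proof of Lemma \ref{lem}}
\label{s:lem}

\begin{proof}
Subtract two representations \eqref{eq:mix} of the same density and collect like terms. By continuity, this gives $\sum_j\lambda_j\phi(w;\mu_j,\sigma_j^2)=0$ for all $w$, with distinct pairs $(\mu_j,\sigma_j^2)$. Suppose some coefficient is nonzero. Among the terms with nonzero coefficients, take the one with the largest variance, breaking ties by the largest mean. Divide the equation by its density and let $w\to+\infty$. Every other term tends to zero, so the chosen coefficient is zero, a contradiction. Each normal density therefore has the same total weight in both representations. By Assumption \ref{a:norm}(ii), a positive total weight comes from exactly one class in each.
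\end{proof}

\section{The proof of Theorem \ref{thm:mono}}
\label{s:mono}

\begin{proof}
By \eqref{eq:post}, it suffices to consider the $\pi_g$. We have $\pi_{0000}=1-\delta_{1,1}$ and $\pi_{1111}=\delta_{0,0}$. Put $(a,b,c,d)=(\pi_{0001},\pi_{0011},\pi_{0101},\pi_{0111})$. Summing over the six classes in \eqref{eq:q} gives
\begin{align*}
a-d&=\Delta\delta, & a^2-d^2&=\Delta q,\\
b-c&=\delta_{1,0}-\delta_{0,1}, & b^2-c^2&=q_{1,0}-q_{0,1},\\
b+d&=\delta_{1,0}-\delta_{0,0}, & b^2+d^2&=q_{1,0}-q_{0,0}.
\end{align*}
All six quantities are identifiable by Lemma \ref{lem}. By the left column, any one of $a,b,c,d$ determines the other three. If $a\ne d$, division in the first row gives $a+d$ and hence $a$. If $b\ne c$, the second row gives $b$ in the same way. These are the formulas \eqref{eq:formula}. The third row determines $(b-d)^2=2(b^2+d^2)-(b+d)^2$, so it gives $b$ if $b=d$. The only remaining case is $a=d\ne b=c$, which is \eqref{eq:tie}.

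Now suppose \eqref{eq:tie} holds. Keep $(Z,M,W)$ and define a new class $G'$ as follows. If $G=0st1$, replace $s$ by $1-s$ in group $(1,0)$, and replace $t$ by $1-t$ in the other three groups. Otherwise put $G'=G$. Only an unobserved potential outcome changes, so the two models are equivalent. Within each group we have permuted the six classes, so Assumptions \ref{a:mono} and \ref{a:norm} still hold. Either replacement turns the proportions $(a,b,b,a)$ into $(b,a,a,b)$. Thus $G'$ has the same distribution in every group, which is Assumption \ref{a:conf}, and all four proportions have changed.
\end{proof}

\section{The proofs of Corollary \ref{cor} and Theorem \ref{thm:nonmono}}
\label{s:nonmono}

\begin{proof}
Let $\tau_g$ be $\pi_g$, $\mu_g$ or $\sigma_g^2$, according to the condition imposed in Assumption \ref{a:dist}. For Corollary \ref{cor}, take $\tau_g=\pi_g$ on the six classes. In each case the $\tau_g$ are distinct. Denote the parameters of an equivalent model by primes, and fix $g$ with $\pi'_g>0$. For each $e$, Lemma \ref{lem} gives a class $h$ with
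\[
h_e=g_e,\qquad(\pi_h,\mu_{e,h},\sigma^2_{e,h})=(\pi'_g,\mu'_{e,g},\sigma'^{\,2}_{e,g}).
\]
Then $\tau_h=\tau'_g$, so $h$ is the same for all $e$. It thus agrees with $g$ in all four digits, and $h=g$. The two models therefore have the same parameters on every class with $\pi'_g>0$. These classes carry total probability one, so the models coincide. Equations \eqref{eq:post} and \eqref{eq:postw} give the posterior probabilities.
\end{proof}

\noindent\emph{Remark.} It is not enough to know that one of (ii) and (iii) holds without knowing which. Take $G$ and $G'$ as in Section \ref{s:mono}, choose distinct numbers $\mu_g$ and distinct positive numbers $v_g$, and let $W\mid Z,M,G\sim N(\mu_G,v_{G'})$. The model with class $G$ satisfies (ii), the equivalent model with class $G'$ satisfies (iii), and their proportions differ.

\section{Additional discussion of the no-confounding assumption}
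\label{s:marg}

The assumption printed in \citet{luoa} is
\begin{equation}\label{eq:marg}
(Z,M)\indep Y_e\quad\text{for each $e$ separately}.
\end{equation}
It is not sufficient, even when the proportions are distinct. Take a model satisfying Assumptions \ref{a:mono}--\ref{a:norm} with $\pi_{0000}=0.5$, $\pi_{1111}=0.1$ and $(a,b,c,d)=(0.04,0.16,0.08,0.12)$. In group $(1,1)$ only, replace $s$ by $1-s$ in the classes $0st1$. The observed variables are unchanged, and Assumptions \ref{a:mono} and \ref{a:norm} persist. Since $a+b=c+d$, the distribution of each single potential outcome in that group is also unchanged, so \eqref{eq:marg} holds. Yet the posterior probability of synergism for a case with both exposures moves from $8\%$ to $16\%$.

A condition on the observed risks restores identification under \eqref{eq:marg}.

\begin{proposition}
Suppose Assumptions \ref{a:mono} and \ref{a:norm} and condition \eqref{eq:marg} hold. If neither $\delta_{0,1}$ nor $\delta_{1,0}$ equals $(\delta_{0,0}+\delta_{1,1})/2$, then all the probabilities $\pi_g$ and $\pr(G=g\mid\Ob)$ are identifiable.
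\end{proposition}

\begin{proof}
It suffices to identify the distribution of $G$ within each group. Fix a group, and let $a,b,c,d$ now be the proportions of $0001,0011,0101,0111$ within it. By \eqref{eq:marg}, each $Y_e$ has mean $\delta_e$ in this group, so its immune and doomed proportions are $1-\delta_{1,1}$ and $\delta_{0,0}$. The proof of Lemma \ref{lem} applies to the within-group weights and gives all six proportions up to order, any missing ones being zero. Hence it gives $a,b,c,d$ up to order. Put
\[
A=a+b-c-d,\qquad B=a-b+c-d,\qquad C=a-b-c+d.
\]
The product $ABC$ is symmetric in $a,b,c,d$, as in the classical solution of the quartic. Indeed, permuting $b,c,d$ permutes the factors, and exchanging $a$ with $b$ sends $(A,B,C)$ to $(A,-C,-B)$. So $ABC$ is identifiable. The factors $A=\delta_{0,0}+\delta_{1,1}-2\delta_{0,1}$ and $B=\delta_{0,0}+\delta_{1,1}-2\delta_{1,0}$ are known and nonzero, so $C$ is identifiable. Finally, $A$, $B$, $C$ and $a+b+c+d$ determine $a,b,c,d$ linearly.
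\end{proof}

\end{document}
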